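# JUMP COSTS: THE TAILS OF JUMPSAMPLER WITHOUT REGULARITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse Student-$t$ jumps can give a pretrained diffusion or flow sampler a heavy tail. For JumpSampler, the output tail is known to have the order $r^{-\nu}$ of the jumps when the grid is fixed and the solver is Lipschitz and non-collapsing. We determine what happens without these restrictions. For learned solvers, we remove the non-collapse condition and identify the leading term of the tail. For the exact probability-flow ODE and reverse SDE, we remove the Lipschitz condition as well. We prove upper and lower bounds that match up to constants in the probability and the radius, for every data distribution with a finite moment of some positive order, uniformly over jump grids. The tail index turns out to depend on the data. For linear-interpolant models with the original continuous-time schedule and $\nu>1$, the $r^{-\nu}$ law holds if and only if the data tail has Gaussian order, and power-law data of index greater than one yield output index one. For the Euler algorithm on power-law data, we obtain an asymptotic equivalent that is uniform in the number of steps. It shows that the output's second moment diverges under grid refinement.

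## 1 INTRODUCTION

Diffusion and flow models (Song et al., 2021; Lipman et al., 2023) turn Gaussian noise into data through many small updates. Lipschitz maps keep Gaussian noise light-tailed (Jaini et al., 2020), so these samplers can miss extreme events. Remedies include training with stable or Student noise (Yoon et al., 2023; Pandey et al., 2025) and learning a heavy-tailed initialization (Fassina et al., 2026). JumpSampler (Anonymous, 2026) needs no training: it adds a few annealed Student-$t$ jumps with $\nu$ degrees of freedom to an existing sampler. Its main result, Theorem 2 there, states that on a fixed grid a Lipschitz, non-collapsing solver satisfies

$$c_J r^{-\nu}\le \mathbb P(|X_0^J|>r)\le C_J r^{-\nu}\qquad (r\ge r_J). \tag{1}$$

Hammani & Boyer (2026) reach a similar conclusion for $\alpha$-stable models, whose output also inherits the index of the injected noise.

The bound (1) does not say how the tail depends on the data or on the number of steps. Its assumptions can also fail for a perfectly trained model. The last Euler step of a linear-interpolant flow is the denoiser, which collapses large inputs when the data are bounded. For power-law data, the Lipschitz constant of the exact velocity is unbounded near the start of sampling.

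We replace Lipschitz constants by a quantity read directly from the data. The **jump cost** is the size of jump needed at a given time to send the output beyond radius $r$. Our contributions are the following.

- **Sharper Tails for Learned Solvers:** Theorem 1 proves (1) without non-collapse. Under the original assumptions, it upgrades (1) to an asymptotic equivalent.
- **A Tail Formula without Regularity:** Our main result, Theorem 2, determines the tail for exact ODE and SDE samplers, uniformly over jump grids. The data may be discrete, singular or supported on widely separated sets. Corollary 1 gives a necessary and sufficient condition for (1) in continuous time.
- **Exact Asymptotics under Grid Refinement:** Theorem 3 treats the $K$-step Euler algorithm on power-law data. The tail decays like $r^{-1}(\log r)^{(1-\nu)/2}$ up to $r\approx K\sqrt{\log K}$. Only then does $r^{-\nu}$ take over, with a constant of order $K^{\nu-1}$.

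## 2 BACKGROUND

### 2.1 Exact Diffusion and Flow Samplers

Let $X\sim\mu$ on $\mathbb R^d$ and $Z\sim\mathcal N(0,I_d)$ be independent, and write $\bar\mu(r)=\mu(|x|>r)$. Consider the interpolant $X_t=\alpha_tX+\sigma_tZ$ on $[0,1]$, with $(\alpha_0,\sigma_0)=(1,0)$ and $(\alpha_1,\sigma_1)=(0,1)$. The coefficients are continuous and positive on $(0,1)$. The *level* $\tau=\alpha_t/\sigma_t$ increases strictly from $0$ to $\infty$ as $t$ decreases. The linear interpolant is $\alpha_t=1-t$, $\sigma_t=t$.

We use the rescaled states $z=X_t/\sigma_t$ and $y=X_t/\alpha_t=z/\tau$. Let $\pi_\tau$ be the law of $\tau X+Z$. The posterior of $X$ given $z$ is

$$\mu_{\tau,z}(dx)=\exp\left(\tau z\cdot x-\tfrac12\tau^2|x|^2-\psi_\tau(z)\right)\mu(dx),$$

where $\psi_\tau$ normalizes. Its mean $m_\tau(z)$ is the exact denoiser. The probability-flow ODE ($\eta=0$) and the reverse SDE ($\eta=1$) are

$$dy_\tau=(1+\eta)\,\frac{m_\tau(z_\tau)-y_\tau}{\tau}\,d\tau+\sqrt{2\eta}\,\tau^{-3/2}\,dw_\tau , \tag{2}$$

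with $w$ a Brownian motion. Both carry $\pi_\tau$ to $\pi_{\tau'}$ for $\tau'>\tau$ (Song et al., 2021). The *exact base sampler* is the Markov process (2) with these marginals. It starts from $\pi_0=\mathcal N(0,I_d)$ and outputs $y_\infty\sim\mu$.

### 2.2 Jump-Augmented Sampling

A jump landing at time $t\in[0,1)$ adds $b(t)\rho u$ to the unscaled state. Here $b\ge0$ is deterministic, $\rho\sim|\mathrm{StudentT}(\nu)|$, and $u$ is uniform on the unit sphere. All jump variables are independent of each other and of the base noise. The density of $\rho$ is decreasing and of order $(1+x)^{-\nu-1}$. We define $c_\nu$ by $\mathbb P(\rho>x)\sim c_\nu x^{-\nu}$.

The landing times either form a Poisson process with atomless intensity, or are selected independently from a finite grid. In both cases $\Pi$ denotes their mean measure, and $X_0^J$ is the output. For $\lambda,\beta>0$, the continuous-time schedule of Anonymous (2026) is

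$$\Pi(dt)=\lambda t^\beta dt,\qquad b(t)=t^\beta. \tag{3}$$

In its discrete version, step $k$ moves from $t_k$ to $t_{k-1}$. It then adds a jump of scale $a_k=t_k^\beta$ with probability $p_k=\lambda t_k^\beta(t_k-t_{k-1})$. Related work is discussed further in Appendix A.

## 3 METHOD

### 3.1 Motivation

The following heuristic explains our definitions. To end at radius $s$, a trajectory perturbed at time $t$ must move a distance of about $\alpha_ts$. It must also resist the denoiser, which pulls it back when the data have little mass near radius $s$. If that mass is $e^{-h^2/2}$, the ODE needs a push of about $h$ noise standard deviations. The SDE partly forgets early perturbations, so it needs a larger push when $\sigma_th>\alpha_ts$.

### 3.2 Jump Costs

Put $I(p)=\sqrt{2\log(1/p)}$, with $I(0)=\infty$, and let

$$h(s)=I\big(\mu(s<|x|\le2s)\big).$$

The **jump cost** is $R_0(r)=r$ and, for $0<t<1$,

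$$R_t(r)=\inf_{s\ge r}\big\{\alpha_ts+\sigma_th(s)\big\}\ \ \text{(ODE)},\qquad R_t(r)=\inf_{s\ge r}\Big\{\alpha_ts+\frac{\sigma_t^2h(s)^2}{\alpha_ts}\Big\}\ \ \text{(SDE)}.$$

The associated **tail profile** is

$$G(r)=\bar\mu(r)+\int\min\Big\{1,\Big(\frac{b(t)}{R_t(r)}\Big)^{\nu}\Big\}\,\Pi(dt).$$

## 4 THEORETICAL ANALYSIS

We write $f\asymp g$ when $f/g$ stays between positive constants for large $r$.

### 4.1 Learned Solvers on a Fixed Grid

We begin in the setting of (1). The initial state $X_K^J$ is Gaussian, and

$$X_{k-1}^J=\Psi_k(X_k^J)+g_k\xi_k+B_ka_k\rho_ku_k,$$

where $\xi_k\sim\mathcal N(0,I_d)$, $B_k\sim\mathrm{Bernoulli}(p_k)$ and $a_k,p_k>0$. The two assumptions of Anonymous (2026) imply the following ones.

**Assumption 1** (Lipschitz steps). *Each $\Psi_k$ is Lipschitz.*

**Assumption 2** (Non-collapse). *For each $k$ there is $L_k^->0$ with $|\Psi_k(x)-\Psi_k(x')|\ge L_k^-|x-x'|$ for all $x,x'$.*

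Let $\Phi_k=\Psi_1\circ\cdots\circ\Psi_{k-1}$, with $\Phi_1$ the identity, and set $G_K(r)=\sum_kp_k\,\mathbb P(|\Phi_k(a_k\rho u)|>r)$.

**Theorem 1** (Leading term for learned solvers). *Under Assumption 1 alone, $G_K(r)\asymp r^{-\nu}$, and for each $\varepsilon\in(0,1/2)$,*

$$(1-o(1))\,G_K((1+\varepsilon)r)\le\mathbb P(|X_0^J|>r)\le(1+o(1))\,G_K((1-\varepsilon)r).$$

*In particular, (1) holds. If Assumption 2 also holds, then $\mathbb P(|X_0^J|>r)\sim G_K(r)$.*

*Proof.* See Appendix B.1. □

On a fixed grid, the last jump alone forces the lower bound in (1). Its weight $p_1a_1^\nu$ vanishes under refinement, so we next seek bounds that do not depend on the grid.

### 4.2 Terminal Tails without Regularity

We now drop Assumptions 1 and 2 and use the exact base sampler between jumps.

**Assumption 3** (One finite moment). *$\mathbb E|X|^q<\infty$ for some $q>0$.*

**Theorem 2** (Terminal tail of JumpSampler). *Let Assumption 3 hold, and let $\nu>0$ and $\eta\in\{0,1\}$. Suppose that $\Pi([0,1))\le\Lambda$ and that any grid point is selected with probability at most $1/2$. There are $C\ge1$ and $r_0$, depending only on $\mu,d,\nu,\Lambda$, such that*

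$$C^{-1}G(Cr)\le\mathbb P(|X_0^J|>r)\le C\,G(r/C)\qquad(r\ge r_0).$$

*The constants do not depend on the grid, the jump scales or the interpolant.*

*Proof.* See Appendices B.2–B.4. □

**Corollary 1** (When the $r^{-\nu}$ law holds). *Take the linear interpolant, the schedule (3), $\nu>1$ and $\eta\in\{0,1\}$. Under Assumption 3:*

1. *$\mathbb P(|X_0^J|>r)\asymp r^{-\nu}$ if and only if $\log(1/\bar\mu(r))\asymp r^2$.*
2. *If $\bar\mu(r)\asymp r^{-\kappa}$, then $\mathbb P(|X_0^J|>r)\asymp r^{-\kappa}+r^{-1}(\log r)^{(1-\nu)/2}$.*
3. *If $\log(1/\bar\mu(r))\asymp r^p$ with $p>0$, then $\mathbb P(|X_0^J|>r)=r^{-\chi+o(1)}$, where*

$$\chi=\begin{cases}1+(\nu-1)p/2,&p\le2,\\ \nu+(p/2-1)\min\{(1+\eta)\nu,\ 1+\beta(1+\nu)\},&p\ge2.\end{cases}$$

*Proof.* See Appendix B.5. □

The excess tail for heavy-tailed data comes from jumps made when $\alpha_t$ is small. Scaling the jumps by $\alpha_t$ removes it.

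**Corollary 2** (Signal-scaled jumps). *In Theorem 2, if $b(t)\le\alpha_t$, then $\mathbb P(|X_0^J|>r)\le C(\bar\mu(r/C)+r^{-\nu})$ for large $r$, uniformly over grids. If $h(s)=O(s)$, $\Pi(dt)=\lambda t^\beta dt$ and $b(t)=\alpha_tt^\beta$, the probability is also at least $c(\bar\mu(Cr)+r^{-\nu})$ for some $c>0$.*

*Proof.* See Appendix B.5. □

### 4.3 Euler Sampling under Grid Refinement

Index one also appears in the discrete algorithm. Take the linear interpolant, the grid $t_k=k/K$ with $K\ge\lambda$, and the original $a_k,p_k$. Start from $\mathcal N(0,I_d)$ and use deterministic Euler steps for the exact velocity:

$$\Psi_k(x)=x-\frac{x-\mathbb E[X\mid X_{t_k}=x]}{Kt_k}.$$

**Assumption 4** (Power-law data). *$\mu$ has a positive continuous density $f$ with $f(x)=|x|^{-d-\kappa+o(1)}$ as $|x|\to\infty$, where $\kappa>1$.*

**Theorem 3** (Exact asymptotics, uniformly in the grid). *Let Assumption 4 hold, let $\nu>1$, and put $H=\sqrt{2\kappa\log r}$. As $r\to\infty$, uniformly in $K$,*

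$$\mathbb P(|X_0^J|>r)\sim\sum_{k=1}^Kp_k\,\mathbb P\big(a_k\rho>\max\{(1-t_{k-1})r,\ H\}\big). \tag{4}$$

*In particular,*

$$\mathbb P(|X_0^J|>r)\sim\begin{cases}\dfrac{\lambda\nu c_\nu}{\nu-1}\,\dfrac{(2\kappa\log r)^{(1-\nu)/2}}{r},&KH/r\to\infty,\\[3mm] \lambda c_\nu\Big(\sum_{j\ge1}j^{-\nu}\Big)K^{\nu-1}r^{-\nu},&K\to\infty,\ KH\le r,\end{cases} \tag{5}$$

*and $\mathbb E|X_0^J|^2\ge cK(\log K)^{1-\nu/2}$ for large $K$.*

*Proof.* See Appendices B.6 and B.7. □

Thus the $W_2$ distance from the output to the data diverges with $K$, even when data and jumps both have finite variance. This does not contradict the refinement bound of Anonymous (2026, Corollary 1), which assumes a time-uniform Lipschitz constant. Here the velocity is asymptotic to $-x/\alpha_t$ at infinity, by Lemma 3(a).

## 5 EXAMPLES

Table 1 evaluates Corollary 1 at the default parameters of JumpSampler. The fixed-grid bound (1) gives index 3 whenever it applies.

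Table 1: **Output tail index in continuous time**, for $\nu=3$ and $\beta=2.4$. The entries are theoretical values.

| Data tail $\bar\mu(r)$ | ODE | SDE |
|---|---|---|
| $r^{-\kappa}$, $\kappa>1$ | 1 | 1 |
| $e^{-r}$ | 2 | 2 |
| $e^{-r^2}$ | 3 | 3 |
| $e^{-r^4}$ | 6 | 9 |

## 6 CONCLUSION

We determined the tail of JumpSampler for exact models in terms of a jump cost computed from the data. The jump distribution alone fixes the tail index on a fixed Lipschitz grid, but in continuous time the data and the sampler matter as well. Theorems 2 and 3 concern the exact denoiser, and their constants and convergence rates may depend on the dimension. A trained network can extrapolate differently, and for such networks our guarantee is Theorem 1.

# APPENDIX

Section A compares our results with earlier work and credits the tools we use. Section B contains the proofs.

## A EXTENDED RELATED WORK

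### A.1 Tails of Generative Samplers

The algorithm and the bound (1) are due to Anonymous (2026). Hammani & Boyer (2026) analyze models whose score is matched to stable noise, whereas JumpSampler perturbs a model built for Gaussian noise. They also show that the Gaussian denoiser of a power-law target has slope $1/\alpha_t$ at infinity, which is the amplification behind Theorem 3. Cherkaoui et al. (2026) correct radial tails after sampling. Zhou (2026) constructs slightly inaccurate velocity fields whose Euler outputs have exploding second moments. In Theorem 3 the velocity is exact, and the jumps cause the divergence.

### A.2 Probabilistic Tools

Theorem 1 and the last step of the proof of (4) apply the classical principle of a single big jump; see Hult & Lindskog (2007). That superlinear restoring drifts lighten the tails of Lévy-driven equations is also known (Samorodnitsky & Grigoriu, 2003; Aryasova et al., 2025). Those works impose conditions on the drift, while ours are stated through the data.

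Lemma 1 is the Hölder argument behind dimension-free Harnack inequalities (Wang, 1997) and Rényi privacy (Mironov, 2017). Its additive form parallels group privacy in Dong et al. (2022). For the SDE we use the stochastic localization representation (El Alaoui & Montanari, 2022; Montanari, 2023).

## B PROOFS OF THEOREMS

Constants $c,C$ may change from line to line, and $r$ is always large. Balls are denoted by $\mathbb B(x,\ell)$. We fix $M$ with $\mu(|x|\le M)\ge1/2$.

### B.1 Proof of Theorem 1

Linear growth of $\Phi_k$ gives $G_K(r)\le Cr^{-\nu}$. The term $k=1$ gives $G_K(r)\ge cr^{-\nu}$.

Write $\delta_k=B_ka_k\rho_ku_k$ and fix a small $\theta>0$. Outside an event of probability $O(r^{-2\nu})$, the initial state, all Gaussian terms and all but at most one jump have norm at most $\theta r$. If no jump exceeds $\theta r$, then $|X_0^J|\le C\theta r$. If $\delta_k$ exceeds it, the Lipschitz property gives $|X_0^J-\Phi_k(\delta_k)|\le C\theta r$. Here $C$ does not depend on $\theta$.

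Choose $\theta$ so that $C\theta<\varepsilon$ and $|\Phi_k|\le r/2$ on $\mathbb B(0,\theta r)$. Off the exceptional event, $|X_0^J|>r$ then implies $|\Phi_k(\delta_k)|>(1-\varepsilon)r$ for some $k$. Conversely, the events $|\Phi_k(\delta_k)|>(1+\varepsilon)r$ are disjoint there and imply $|X_0^J|>r$. This proves both bounds.

Under Assumption 2, $\Phi_k$ has a Lipschitz inverse on its range. The preimage of $\{(1-\varepsilon)r<|x|\le(1+\varepsilon)r\}$ therefore has volume at most $C\varepsilon r^d$. It lies outside $\mathbb B(0,cr)$, where the jump density is at most $Cr^{-d-\nu}$. Hence $G_K((1-\varepsilon)r)-G_K((1+\varepsilon)r)\le C\varepsilon r^{-\nu}$. Let $\varepsilon\to0$. □

### B.2 Propagation of Jumps without Lipschitz Bounds

Let $n_\tau(z)=z-\tau m_\tau(z)$, the posterior mean of the noise. For $0<\theta\le1$, Jensen's inequality under the posterior gives

$$e^{\theta|n_\tau(z)|^2/2}\le\frac{\int e^{-(1-\theta)|z-\tau x|^2/2}\mu(dx)}{\int e^{-|z-\tau x|^2/2}\mu(dx)}. \tag{6}$$

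Taking $\theta=1$ and restricting the denominator to $|x|\le M$ yields

$$|n_\tau(z)|\le|z|+\tau M+2. \tag{7}$$

So the smooth drift in (2) has linear growth, and (2) is well posed on compact subintervals of $(0,\infty)$.

For probability measures, write $Q\preceq_SP$ if $I(Q\varphi)\ge I(P\varphi)-S$ for every measurable $\varphi$ with values in $[0,1]$. This relation implies $Q\ll P$. It is preserved when the same Markov kernel is applied to both sides, and the parameters $S$ add along chains.

**Lemma 1** (Gaussian shifts).

*(a) If $Q\ll P$ and $\mathbb E_P(dQ/dP)^k\le e^{k(k-1)S^2/2}$ for all real $k>1$, then $Q\preceq_SP$.*

*(b) If $Q\preceq_S\pi_\tau$, then the translate $Q'$ of $Q$ by $\delta$ satisfies $Q'\preceq_{S+|\delta|}\pi_\tau$.*

*(c) $\mathcal N(0,I_d)\preceq_{\tau M+2}\pi_\tau$.*

*Proof.* Hölder's inequality gives $Q\varphi\le(P\varphi)^{1-1/k}e^{(k-1)S^2/2}$. When $0<S<I(P\varphi)<\infty$, the choice $k=I(P\varphi)/S$ makes the right side $e^{-(I(P\varphi)-S)^2/2}$. The other cases of (a) are immediate.

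Shifting $Z$ by a function of $X$ of norm at most $S$ satisfies the hypothesis of (a) for the joint law of $(X,Z)$. A constant shift and chaining give (b).

Let $\pi'$ be the law of $\tau X+Z$ given $|X|\le M$. Shifting by $-\tau X$ gives $\mathcal N(0,I_d)\preceq_{\tau M}\pi'$. Since $\pi'\le2\pi_\tau$, we also have $\pi'\preceq_2\pi_\tau$. This proves (c). □

**Lemma 2** (Remaining displacement). *Suppose the law of $z_\tau$ is $\preceq_S\pi_\tau$. Run (2), adding finitely many deterministic jumps $\delta_i$ to $z$ at levels $\tau_i\in(\tau,\infty)$. Then $y_\infty$ exists almost surely, its law is absolutely continuous with respect to $\mu$, and*

$$|y_\infty-y_\tau|\le\frac{(1+\eta)S+\zeta}{\tau}+3\sum_i\frac{|\delta_i|}{\tau_i},\qquad\mathbb P(\zeta>x)\le Ce^{-cx^2},$$

*where $c,C$ depend only on $d$.*

*Proof.* Under $\pi_v$, $n_v$ is a conditional expectation of $Z$. Jensen's inequality and Gaussian concentration give $\pi_v(e^{\theta|n_v|})\le e^{\theta\sqrt d+\theta^2/2}$ for $\theta>0$. Hence $\pi_v(|n_v|>\sqrt d+x)\le e^{-x^2/2}$.

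By Lemma 1, the law of $z_v$ is $\preceq_{S_v}\pi_v$, with $S_v=S+\sum_{\tau_i\le v}|\delta_i|$. Thus $\xi_v=(|n_v(z_v)|-\sqrt d-S_v)_+$ satisfies $\mathbb P(\xi_v>x)\le e^{-x^2/2}$, and so $\mathbb Ee^{\xi_v^2/4}\le2$. By Jensen's inequality, the average $\tau\int_\tau^\infty\xi_vv^{-2}dv$ obeys the same exponential moment bound.

The drift in (2) has norm $(1+\eta)|n_v|/v^2$, and

$$\int_\tau^\infty S_vv^{-2}dv=S/\tau+\sum_i|\delta_i|/\tau_i.$$

The Brownian term converges and has law $\mathcal N(0,\eta\tau^{-2}I_d)$. Each jump moves $y$ by $|\delta_i|/\tau_i$. Adding these contributions proves convergence and the bound. After the last jump the base kernel applies, so the law of $y_\infty$ is $\preceq_{S_\infty}\mu$. □

### B.3 Upper Bound in Theorem 2

Condition on the $N$ jumps that land at positive times. Let their levels be $\tau_1<\dots<\tau_N$ and their increments in $z$ be $\delta_i$. If $\bar\mu(r)=0$, then $|y_\infty|\le r$ almost surely by Lemma 2, and only a jump at $t=0$ matters. Otherwise put

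$$\mathcal R(\tau)=\frac{R_t(r)}{\sigma_t}=\inf_{s\ge r}\Big\{\tau s+\frac{h(s)^{1+\eta}}{(\tau s)^\eta}\Big\},\qquad V=\sum_i\frac{|\delta_i|}{\mathcal R(\tau_i)}.$$

Both $h(s)$ for $s\ge r$ and $\mathcal R(\tau)$ are at least $I(\bar\mu(r))$, which tends to infinity. Assumption 3 gives, for each $c>0$,

$$\sup_{r\ge1}\sum_{j\ge0}\bar\mu(2^jr)^c<\infty. \tag{8}$$

We claim that, for a constant $\varepsilon>0$,

$$\mathbb P(|y_\infty|>Cr\mid\text{jumps})\le C^{N+1}\big(\bar\mu(r)+V^{\nu+1}\big)\qquad\text{if }V\le\varepsilon. \tag{9}$$

**Proof of (9) for the ODE.** Here $\mathcal R(\tau)$ is nondecreasing and $\mathcal R(\tau)/\tau$ is nonincreasing. Fix $s=2^jr$ with $j\ge1$. Put $w=\mu(s/2<|x|\le4s)$ and $D=I(w)$. We bound the probability of $E=\{s<|y_\infty|\le2s\}$, which is zero if $w=0$.

Set $\tau=LD/s$ for a large constant $L$. One of the three dyadic shells making up $w$ has mass at least $w/3$. Hence $\mathcal R(\tau)\le2\tau s+2D\le4LD$, and

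$$S:=\sum_{\tau_i\le\tau}|\delta_i|\le4LDV,\qquad\frac S\tau+3\sum_{\tau_i>\tau}\frac{|\delta_i|}{\tau_i}\le\frac{3V\mathcal R(\tau)}\tau\le12Vs\le\frac s8.$$

By Lemma 2, $E$ forces either $\zeta>LD/8$ or $3s/4<|y_\tau|\le3s$. For large $L$, the first event has probability at most $w$. Under $\pi_\tau$, the second has probability at most $w+\mathbb P(|Z|>LD/4)\le2w$. With the jumps, Lemma 1 bounds it by $e^{-(I(2w)-S)_+^2/2}\le2we^{DS}$. Therefore

$$\mathbb P(E\mid\text{jumps})\le3we^{4LVD^2}.$$

If $VD^2\le1$, this is at most $Cw$. Otherwise, taking $4L\varepsilon\le1/8$, it is at most $3(VD^2)^{\nu+1}e^{-3D^2/8}\le CV^{\nu+1}w^{1/2}$. Sum over $j$ and use (8).

**Proof of (9) for the SDE.** We use the following representation (El Alaoui & Montanari, 2022; Montanari, 2023). Given $z_\tau$, the subsequent base process has the law of

$$vz_v=\tau z_\tau+(v^2-\tau^2)X'+W_{v^2}-W_{\tau^2},\qquad X'\sim\mu_{\tau,z_\tau},$$

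where $W$ is an independent Brownian motion. Given the path up to $v$, the law of $X'$ is $\mu_{v,z_v}$.

Accordingly, draw $X^{(0)}\sim\mu$, and draw $X^{(i)}$ from the posterior just after jump $i$. Then $y_\infty=X^{(N)}$. If $N_v$ counts the jumps up to level $v$, then

$$\tau z_\tau=\int_0^\tau2vX^{(N_v)}dv+\sum_{\tau_i\le\tau}\tau_i\delta_i+W_{\tau^2}. \tag{10}$$

Since $\tau\mathcal R(\tau)$ is nondecreasing, the middle sum has norm at most $V\tau\mathcal R(\tau)$. Take $\varepsilon=1/60$, and call a level *early* if $\tau r\le\varepsilon\mathcal R(\tau)$. Let $E_i=\{\max_{l\le i}|X^{(l)}|\le r\}$ and $q_i=\mathbb P(E_i^c)$, so that $q_0=\bar\mu(r)$.

Suppose $\tau=\tau_i$ is early, and let $z^-,z^+$ be the states before and after the jump. Then

$$q_i-q_{i-1}=\mathbb E\big[\mathbf 1_{E_{i-1}}\,\mu_{\tau,z^+}(|x|>r)\big].$$

Split $\{|x|>r\}$ into shells $\{s<|x|\le2s\}$ with $s=2^jr$, $j\ge0$, and discard those of zero mass.

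*Shells with $\tau s|\delta_i|\le1$.* Suppose there are any, and let $g=\mu_{\tau,z^-}(|x|>r)$. The jump tilts the posterior by $e^{\tau\delta_i\cdot x}$, which lies in $[e^{-2},e^2]$ on these shells and on $\{|x|\le r\}$. Their total mass under $\mu_{\tau,z^+}$ is thus at most $\min\{1,e^4g/(1-g)\}\le2e^4g$. Moreover, $\mathbb Eg=\mathbb P(|X^{(i-1)}|>r)\le q_{i-1}$.

*Other shells.* Put $D^2=\tau^2s^2+h(s)^2$. Then $D^2\ge\tau s\mathcal R(\tau)$, so $VD^2>1$. On $E_{i-1}\cap\{|W_{\tau^2}|/\tau\le\varepsilon D\}$, equation (10) gives $\tau s|z^+|\le3\varepsilon D^2$. Since $M\le s/2$, the posterior mass of the shell is then at most

$$2\exp\Big(\tau|z^+|(2s+M)-\tfrac12\tau^2(s^2-M^2)-\tfrac12h(s)^2\Big)\le2e^{-D^2/4}.$$

Including the Gaussian exceptional event, the shell contributes at most $Ce^{-cD^2}\le CV^{\nu+1}e^{-ch(s)^2/2}$. These terms are summable by (8).

Consequently $q_i\le C(q_{i-1}+V^{\nu+1})$ at every early jump. This proves (9) if all jumps are early.

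Otherwise, note that $\mathcal R(\tau)/\tau$ is nonincreasing and diverges at $0$. It is continuous, being concave in $\tau^{-2}$. So there is $\tau_*$ with $\tau_*r=\varepsilon\mathcal R_*$, where $\mathcal R_*=\mathcal R(\tau_*)$, and all levels up to $\tau_*$ are early.

Define $\tilde z$ by (10) at $\tau_*$, replacing each $X^{(l)}$ by $X^{(l)}\mathbf 1\{|X^{(l)}|\le r\}$. The laws of $\tilde z$ and $z_{\tau_*}$ differ by at most $q_{N_{\tau_*}}$ in total variation. We may therefore restart the sampler from $\tilde z$ at this cost.

In the clock $\tau^2$, the truncated drift is adapted and bounded by $r$. By Girsanov's theorem, the hypothesis of Lemma 1(a) holds relative to the driftless process with parameter $\tau_*r$. Adding the deterministic shift and using Lemma 1(c), the law of $\tilde z$ is $\preceq_S\pi_{\tau_*}$ with

$$S=\tau_*r+V\mathcal R_*+\tau_*M+2\le\mathcal R_*.$$

Lemma 2 and (10) now give $\tau_*|y_\infty|\le4\mathcal R_*+|W_{\tau_*^2}|/\tau_*+\zeta$. For a large constant $L$, the last two terms together exceed $L\mathcal R_*$ with probability at most $e^{-\mathcal R_*^2}\le\bar\mu(r)$. Since $\mathcal R_*/\tau_*=r/\varepsilon$, this proves (9).

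**Averaging over the jumps.** After enlarging $C$, (9) holds for all $V$ with $\min\{1,V\}$ in place of $V$. We use three elementary bounds:

- $\min\{1,\sum_{i\le N}v_i\}^{\nu+1}\le N^\nu\sum_i\min\{1,v_i\}^{\nu+1}$ for $v_i\ge0$.
- $\mathbb E\min\{1,a\rho\}^{\nu+1}\le C\min\{1,a^\nu\}$ for $a\ge0$.
- For $A\ge1$ and $\varphi\ge0$, $\mathbb EA^N\le e^{(A-1)\Lambda}$ and $\mathbb E[A^N\sum_i\varphi(t_i)]\le Ae^{(A-1)\Lambda}\int\varphi\,d\Pi$. These follow from independence on a grid, and from the Mecke formula in the Poisson case.

Together they give $\mathbb P(|y_\infty|>Cr)\le CG(r)$. Finally, a jump at $t=0$ exceeds $r$ with probability $\Pi(\{0\})\mathbb P(b(0)\rho>r)\le CG(r)$. □

### B.4 Lower Bound in Theorem 2

No jump occurs with probability at least $e^{-2\Lambda}$, and then $X_0^J\sim\mu$. The probability of exactly one jump, landing in $dt$, is at least $e^{-2\Lambda}\Pi(dt)$. It suffices to show, for a single jump at time $t$,

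$$\mathbb P(|X_0^J|>cr)\ge c\min\{1,(b(t)/R_t(r))^\nu\}. \tag{11}$$

For $t=0$, use the event $\{|X|\le M,\ b(0)\rho>r\}$.

Let $t>0$ have level $\tau_0$. We may assume $R_t(r)<\infty$ and $\bar b:=b(t)/\sigma_t>0$. Put $R=\max\{\bar b,2\mathcal R(\tau_0)\}$ and $\ell=48R$. Choose $s\ge r$ at which the expression defining $\mathcal R(\tau_0)$ is at most $R$, and write $h=h(s)$. Then $\tau_0s\le R$ and $R\ge h\ge I(\bar\mu(r))$. In particular, all $o(\cdot)$ terms below are uniform in the schedule.

**Where the jump lands.** On $\mathbb B(0,2\ell)$, the density of $\delta=\bar b\rho u$ is at least $g_0=c\bar b^\nu\ell^{-\nu-d}$. With probability at least $1/4$, the pre-jump state satisfies $|z^-|\le\tau_0M+2\sqrt d=o(\ell)$. Since $g_0\ell^d$ has the order of the right side of (11), we seek a set of successful landing points of volume $c\ell^d$.

By a finite covering of the sphere, there is a unit vector $\omega$ such that

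$$\mu\big(s<|x|\le2s,\ |x/|x|-\omega|\le1/8\big)\ge c_de^{-h^2/2}.$$

For such $x$ and $z\in\mathbb B(\ell\omega,\ell/8)$, we have $z\cdot x\ge3\ell s/4$. Suppose $\tau s+h^2/(\tau s)\le3R$, that is, $\tau\ell s\ge16(\tau^2s^2+h^2)$. Since $h$ is large,

$$\psi_\tau(z)\ge\tfrac34\tau\ell s-2\tau^2s^2-\tfrac12h^2+\log c_d\ge\tfrac12\tau\ell s\qquad\text{on }\mathbb B(\ell\omega,\ell/8). \tag{12}$$

**The SDE.** Here (12) applies at $\tau_0$. Given $z^+$, the output has law $\mu_{\tau_0,z^+}$. For $z^+\in\mathbb B(\ell\omega,\ell/8)$,

$$\mu_{\tau_0,z^+}(|x|\le s/4)\le\exp\big((\tfrac9{32}-\tfrac12)\tau_0\ell s\big)\le\tfrac12.$$

The state $z^+$ lies in this ball with probability at least $cg_0\ell^d$. This proves (11).

**The ODE.** The flow is $dz/d\tau=m_\tau(z)$. Put $\tau_1=R/s\ge\tau_0$, so that (12) applies throughout $[\tau_1,2\tau_1]$. We need two facts.

First, $\nabla m_\tau=\tau\,\mathrm{Cov}(\mu_{\tau,z})$ is positive semidefinite. The flow therefore never decreases volume, and $z\cdot m_\tau(z)\ge z\cdot m_\tau(0)$. By (7), $|m_\tau(0)|\le M+2/\tau$. Thus $|z|$ can decrease by at most $\tau_1M+2=o(\ell)$ over any subinterval of $[\tau_1,2\tau_1]$.

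Second, $\mathrm{KL}(\mu_{\tau,z}\|\mu)\ge0$ and Jensen's inequality give $\tau z\cdot m_\tau\ge\psi_\tau+\tau^2|m_\tau|^2/2$. Equivalently,

$$\frac{d|z|^2}{d\tau}\ge\frac{2\psi_\tau(z)}\tau+\tau\Big|\frac{dz}{d\tau}\Big|^2. \tag{13}$$

Consider a trajectory that is in $\mathbb B(\ell\omega,\ell/1000)$ at level $\tau_1$. If it stays in $\mathbb B(\ell\omega,\ell/8)$ until $2\tau_1$, then (12) and (13) increase $|z|^2$ by at least $\ell s\tau_1=\ell^2/48$. If it leaves, it travels at least $\ell/16$ first. The last term of (13) and Cauchy–Schwarz then give an increase of at least $\ell^2/256$ by the exit time. Since $1/256>2/1000$, the first fact yields $|z_{2\tau_1}|>\ell$ in both cases.

Let $U_\tau$ be the set of states at level $\tau$ whose trajectories have $|z_{2\tau_1}|\le\ell$. We have shown that

$$U_{\tau_1}\subset\mathbb B(0,\ell+o(\ell))\setminus\mathbb B(\ell\omega,\ell/1000).$$

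The flow maps $U_{\tau_0}$ into $U_{\tau_1}$. Hence, for some $\gamma\in(0,1/2)$ depending only on $d$,

$$\mathrm{vol}\,U_{\tau_0}\le\mathrm{vol}\,U_{\tau_1}\le(1-2\gamma)\,\mathrm{vol}\,\mathbb B(0,\ell).$$

Choose $\varepsilon$ with $(1-3\varepsilon)^d=1-\gamma$. Then $A=\mathbb B(0,(1-3\varepsilon)\ell)\setminus U_{\tau_0}$ has volume at least $\gamma\,\mathrm{vol}\,\mathbb B(0,\ell)$.

Fix a jump with $|\delta|\le(1-2\varepsilon)\ell$. Lemma 2 at level $2\tau_1$ gives $2\tau_1|y_\infty|\ge|z_{2\tau_1}|-|\delta|-\zeta$. If $z^-+\delta\in A$ and $\zeta\le\varepsilon\ell$, it follows that $|y_\infty|>24\varepsilon s$. By Fubini's theorem,

$$\mathbb P(|y_\infty|>24\varepsilon r)\ge g_0\int_{|\delta|\le(1-2\varepsilon)\ell}\big[\mathbb P(z^-+\delta\in A)-o(1)\big]d\delta\ge g_0\big(\tfrac14\mathrm{vol}\,A-o(\ell^d)\big).$$

This proves (11) and completes the proof of Theorem 2. □

### B.5 Proofs of Corollaries 1 and 2

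**Corollary 1.** By Theorem 2, it suffices to estimate $G$. Put $J=I(\bar\mu(r))$. For both samplers, $R_t(r)\ge(\alpha_tr+\sigma_tJ)/2$. When $J\le r$, this is at least $\max\{\alpha_tr,J\}/2$, and integration gives

$$G(r)\le\bar\mu(r)+CJ^{1-\nu}/r. \tag{14}$$

Suppose that $s\ge r$ and $h(s)\le s/4$. The times with $\alpha_ts\in[h(s),2h(s)]$ satisfy $t\ge1/2$ and $R_t(r)\le3h(s)$. Therefore

$$G(r)\ge\bar\mu(r)+c\,h(s)^{1-\nu}/s. \tag{15}$$

In parts 2 and 3, there is an integer $L$ with $\bar\mu(2^Lr)\le\bar\mu(r)/2$ for large $r$. So some $s\in[r,2^Lr]$ has $J\le h(s)\le2J$. For power laws and for $p<2$, (14) and (15) then give $G(r)\asymp\bar\mu(r)+J^{1-\nu}/r$, as claimed.

For $p\ge2$, put $w=r^{p/2-1}$. Since $h(s)\ge cs^{p/2}$ for all large $s$, we have $R_t(r)\ge cr(1+tw)^{1+\eta}$ on $(0,1)$. The shell just chosen gives a matching upper bound on $(0,1/2]$. Thus

$$G(r)\asymp r^{-\nu}\int_0^1t^{\beta(1+\nu)}(1+tw)^{-(1+\eta)\nu}dt.$$

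The integral has order $w^{-\min\{(1+\eta)\nu,\,1+\beta(1+\nu)\}}$, times $1+\log w$ if the two exponents coincide. This proves part 3. The case $p=2$ also proves sufficiency in part 1.

For necessity, suppose $G(r)\asymp r^{-\nu}$. Applying (15) with $r=s$ shows that $h(s)\ge cs$ for all large $s$. Summing over shells gives $\bar\mu(r)\le e^{-cr^2}$. If $J/r\to\infty$ along a sequence, then $R_t(r)/r\ge1/2$ along it, and $R_t(r)/r\to\infty$ for every $t>0$. Dominated convergence would give $r^\nu G(r)\to0$, a contradiction. Hence $J\asymp r$.

**Corollary 2.** The upper bound follows from $R_t(r)\ge\alpha_tr$. If $h(s)=O(s)$, then $R_t(r)\le Cr$ on $[1/4,3/4]$, which gives the lower bound. □

### B.6 The Denoiser of Power-Law Data

From now on Assumption 4 holds, $H=\sqrt{2\kappa\log r}$ and $\bar\tau=3H^2/r$.

**Lemma 3** (Denoiser estimates). *Fix $\varepsilon\in(0,1)$.*

*(a) $|n_\tau(\tau y)|\le C\sqrt{\log(2+|y|)}$ for all $\tau>0$ and $y\in\mathbb R^d$.*

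*(b) For some $\gamma>0$ and large $r$, $|m_\tau(z)|\le r^{1-\gamma}$ whenever $0\le\tau\le\bar\tau$ and $|z|\le(1-\varepsilon)H$.*

*(c) $|n_\tau(z)|=o(H)$, uniformly for $1/r\le\tau\le\bar\tau$ and $(1+\varepsilon)H\le|z|\le H^6$.*

*Proof.* (a) Use (6) with $\theta=1/2$, and let $v=\min\{1,1/\tau\}$. The numerator is at most $Cv^d$ because $f$ is bounded. The denominator is at least $e^{-1/2}\mu(\mathbb B(y,v))\ge cv^d(2+|y|)^{-d-\kappa-1}$.

(b) The region $|x|\le M$ gives $e^{\psi_\tau(z)}\ge1/3$. The unnormalized posterior weight is at most $e^{|z|^2/2}\le r^{\kappa(1-\varepsilon)^2}$. Splitting the mean at $|x|=r^{1-2\gamma}$ gives

$$|m_\tau(z)|\le r^{1-2\gamma}+r^{\kappa(1-\varepsilon)^2+(1-2\gamma)(1-\kappa)+o(1)}.$$

For small $\gamma$, both exponents are below $1-\gamma$.

(c) Use (6) with a fixed $\theta>0$ such that $(1-\theta)(1+\varepsilon)^2>1$. Both $1/\tau$ and the norms of points in $\mathbb B(z/\tau,1/\tau)$ are $r^{1+o(1)}$. This ball shows that the denominator is at least $r^{-\kappa+o(1)}$. The numerator is at most $\bar\mu(1/\tau)+e^{-(1-\theta)(|z|-1)^2/2}\le r^{-\kappa+o(1)}$. Hence $|n_\tau(z)|^2=o(\log r)$. □

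An Euler step from level $\tau$ to level $\tau'$ can be written as

$$z'=z+(\tau'-\tau)m_\tau(z)\quad(\tau'<\infty),\qquad y'=y-\Big(\frac1\tau-\frac1{\tau'}\Big)n_\tau(z)\quad(\tau>0). \tag{16}$$

Part (a) gives $|n_\tau|\le CH(1+|y|/r)$. Consider a run that starts from $y$ at a level $\tau\ge H/r$, with subsequent jumps in $y$ of total length $\Sigma$. By (16) and the discrete Grönwall inequality, its accumulated drift is at most

$$\frac{CH}{\tau r}\,(r+|y|+\Sigma). \tag{17}$$

### B.7 Proof of Theorem 3

Index the landing points by $\alpha=1-t_{k-1}\in\{1/K,\dots,1\}$. Then $a_\alpha=(1-\alpha+1/K)^\beta$ and $p_\alpha=\lambda a_\alpha/K$. For $x>0$, set

$$\Gamma_x=\sum_\alpha p_\alpha\,\mathbb P(a_\alpha\rho>\max\{x\alpha r,H\}),\qquad\Gamma=\Gamma_1.$$

All estimates below are uniform in $K$. We have $cr^{-\nu}\le\Gamma\le\lambda\mathbb P(\rho>H)\to0$. Every threshold for $\rho$ is at least $H$, so the Student tail gives $\Gamma_x\asymp\Gamma$ for fixed $x$. It also gives $\Gamma_{x'}/\Gamma_x=1+O(|x'/x-1|)+o(1)$ for $x'$ near $x$.

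Call a landing point *early* if $\alpha<H^2/r$ and *late* otherwise, and split $\Gamma_x=\Gamma_x^{\rm e}+\Gamma_x^{\rm l}$ accordingly. Let $y_*$ be the state at the first late point, before any jump there, and let $\tau_*\ge H^2/r$ be its level.

**The early phase.** We show that, for fixed $x>0$,

$$\mathbb P(|y_*|>xr)=\Gamma_x^{\rm e}+o(\Gamma). \tag{18}$$

Let $Z$ be the initial state. If there are no early points, then $y_*=\mathbb EX+Z/\tau_*$. The probability in (18) is then at most $Ce^{-cH^4}=o(r^{-\nu})$.

Otherwise $1/K<H^2/r$. Hence $\tau_*\le\bar\tau$, the early $p_\alpha$ have a sum of order $H^2/r$, and $\Gamma\ge cH^{2-2\nu}/r$. An early jump changes $z$ by $\delta$, where $|\delta|=a_\alpha\rho/(1-\alpha)=(1+o(1))\rho$. Fix $\varepsilon<1/10$ with $\kappa(1-2\varepsilon)^2>1$. Each of the following events has probability $o(\Gamma)$.

| Event | Probability bound |
|---|---|
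| At least two early jumps | $CH^4/r^2$ |
| $\lvert Z\rvert>(1-2\varepsilon)H$ | $r^{-\kappa(1-2\varepsilon)^2+o(1)}$ |
| An early jump and $\lvert Z\rvert>\varepsilon H$ | $r^{-1-\kappa\varepsilon^2+o(1)}$ |
| An early jump with $\lvert\delta\rvert>H^3$ | $CH^{2-3\nu}/r$ |
| A jump with $\alpha<1/r$ and $\lvert\delta\rvert>H/2$ | $CH^{-\nu}/r$ |

The last event is possible only if $K>r$, in which case $\Gamma\ge cH^{1-\nu}/r$. We discard all five events. By Lemma 3(b) and (16), the total drift of $z$ is at most $\bar\tau r^{1-\gamma}=o(1)$ as long as $|z|\le(1-\varepsilon)H$. In particular, the state before an early jump has norm at most $\varepsilon H+o(1)$. Three cases remain.

*No early jump, or $|\delta|\le(1-3\varepsilon)H$.* By induction, $|z|\le(1-\varepsilon)H$ up to $\tau_*$. Thus $|y_*|\le r/H<xr$.

*A jump with $|\delta|\ge(1+3\varepsilon)H$.* Let $\tau_0\ge1/r$ be its level and $y^+=z^+/\tau_0$ the new state. We claim that $|y-y^+|\le o(H)/\tau_0$ up to $\tau_*$. Indeed, as long as this holds,

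$$(1+\varepsilon)H\le|z^+|-o(H)\le\tau|y|\le6H^5.$$

So Lemma 3(c) applies at the next step, and summing (16) closes the induction. Since $|\delta|/\tau_0=a_\alpha\rho/\alpha$, the ratio of $|y_*|$ to $a_\alpha\rho/\alpha$ lies in $[1-2\varepsilon,1+2\varepsilon]$.

*A jump with $(1-3\varepsilon)H<|\delta|<(1+3\varepsilon)H$.* Here $|z^+|\le2H$. By (17), there is $L=L(x)$, independent of $\varepsilon$, such that $\alpha>LH/r$ makes both $|y_*|$ and $a_\alpha\rho/\alpha$ smaller than $xr$. This case therefore contributes at most

$$C\varepsilon H^{-\nu}\sum_{\alpha\le LH/r}p_\alpha\le C_x\varepsilon\Gamma$$

to either side of (18).

Together, the three cases give (18) with an additional error $O_x(\varepsilon\Gamma)$. Let $\varepsilon\to0$.

**The late phase.** The late jumps in $y$ have lengths $\Delta_\alpha=B_\alpha a_\alpha\rho_\alpha/\alpha$. They are independent of each other and of $y_*$. Since $\alpha r\ge H^2$,

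$$\sum_{\alpha\text{ late}}\mathbb P(\Delta_\alpha>xr)\le Cx^{-\nu}\Gamma\qquad\text{for all }x>0.$$

For fixed $x$ and large $r$, the sum equals $\Gamma_x^{\rm l}$.

Let $\Delta=\max_\alpha\Delta_\alpha$, and let $N$ count the late jumps. If $\sum_\alpha\Delta_\alpha-\Delta>\varepsilon r$, then two lengths exceed $\varepsilon r/N$. For each pair, the number of other jumps is independent of the pair and stochastically dominated by $N$. A union bound gives probability at most

$$C\varepsilon^{-2\nu}\Gamma^2\,\mathbb E(N+2)^{2\nu}=o(\Gamma),$$

where we used $\sum_\alpha p_\alpha\le\lambda$. By independence and (18), the event $\min\{|y_*|,\Delta\}>\varepsilon r$ also has probability $O(\Gamma^2)$.

Put $Y=\max\{|y_*|,\Delta\}$. Outside these two events, (17) gives

$$\big||X_0^J|-Y\big|\le2\varepsilon r+C(r+Y)/H.$$

By (18) and independence, $\mathbb P(Y>xr)=\Gamma_x+o(\Gamma)$. Taking $x=1\pm3\varepsilon$ and letting $\varepsilon\to0$ proves (4).

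**The two regimes.** The Student tail gives

$$\Gamma\sim\frac{\lambda c_\nu}K\sum_{j=1}^K\Big(1-\frac{j-1}K\Big)^{\beta(1+\nu)}\max\{jr/K,H\}^{-\nu}.$$

If $KH/r\to\infty$, this is $\lambda c_\nu H^{1-\nu}/r$ times a Riemann sum of mesh $r/(KH)$. By dominated convergence, that sum tends to $\int_0^\infty\max\{v,1\}^{-\nu}dv=\nu/(\nu-1)$.

If $KH\le r$, every maximum equals $jr/K$. Dominated convergence as $K\to\infty$ gives the second line of (5).

Finally, $r=K\sqrt{4\kappa\log K}$ satisfies $KH\le r$ for large $K$. Hence

$$\mathbb E|X_0^J|^2\ge r^2\,\mathbb P(|X_0^J|>r)\ge cK(\log K)^{1-\nu/2}.\qquad\square$$
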